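\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\pdata}{p_{\mathsf{data}}}
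\newcommand{\esc}{\varepsilon_{\mathsf{score}}}
\newcommand{\htau}{\widehat{\tau}}

\title{A Short Proof of Instance-dependent Convergence\\ for Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of sampling from a diffusion model depends on the smoothness of the target distribution. For a randomized midpoint sampler, Jiao and Li showed that $\min\{d,d^{2/3}L^{1/3},d^{1/3}L\}\varepsilon^{-2/3}$ iterations, up to logarithmic factors, give accuracy $\varepsilon$ in total variation. Here $d$ is the dimension and $L$ is a high-probability Lipschitz constant of the normalized score. We give a short, self-contained proof of their theorem, for the same sampler and under the same assumptions. It rests on two observations. The score is Lipschitz between a typical point and \emph{every} other point, and the acceleration of the probability flow is a single posterior covariance, which an elementary variance identity controls. The argument also gives the sharper complexity $\min\{d,d^{1/3}L^{2/3}\}\varepsilon^{-2/3}$.
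\end{abstract}

\section{Introduction}

A diffusion model produces a sample by undoing a gradual corruption of the data by Gaussian noise \citep{ho2020,song2021}. Each denoising step evaluates an estimate of the score, that is, the gradient of the log-density of the noisy data. Convergence theory takes these estimates as given and asks how many steps bring the output within distance $\varepsilon$ of the slightly smoothed target.

Without smoothness assumptions, the standard stochastic sampler was shown to need at most $\widetilde O(d\varepsilon^{-2})$ steps by \citet{benton2024}, and $\widetilde O(d\varepsilon^{-1})$ steps by \citet{liyan2024}. For uniformly $L$-Lipschitz scores the dependence on $d$ can be sublinear \citep{chen2023}. \citet{gupta2025} brought the randomized midpoint method of \citet{shen2019} to this setting, and \citet{lijiao2025} designed a version with complexity $\widetilde O(d^{1/3}L\varepsilon^{-2/3})$. \citet{jiaoli2024} then connected the smooth and nonsmooth regimes. They proved that this last sampler needs
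\begin{equation}\label{eq:old}
\widetilde O\big(\min\{d,\ d^{2/3}L^{1/3},\ d^{1/3}L\}\,\varepsilon^{-2/3}\big)
\end{equation}
steps, even if the Lipschitz condition holds only locally and with high probability. Their proof, the only one we know of, takes twelve lemmas. Most of the effort goes into keeping the numerical iterates inside a typical set, and into bounding the space and time derivatives of the score separately.

\subsection{Our contributions}

We prove Theorem~1 of \citet{jiaoli2024} at full strength by an argument that needs neither of these two tasks.

\begin{itemize}
\item \textbf{Comparison of the stability arguments.}
A Lipschitz bound for the score holds as soon as \emph{one} of the two points is typical (Lemma~\ref{lem:lip}). We take that point on the exact trajectory, whose law is known. The iterates may then lie anywhere, and error propagation reduces to the discrete Gr\"onwall inequality.

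\item \textbf{Comparison of the discretization arguments.}
Along the probability flow, the derivative of the normalized score is a posterior covariance $\Cov(Z,F)$, where $Z$ is the Gaussian noise and $F$ is an explicit scalar. Up to a total derivative, the variance of $F$ is at most that of $\|Z\|^2$ (Lemma~\ref{lem:energy}). This one estimate covers all three regimes of \eqref{eq:old}, and stochastic localization is not needed.

\item \textbf{Comparison of the rates.}
The proof gives the complexity
\[
\widetilde O\big(\min\{d,\ d^{1/3}L^{2/3}\}\,\varepsilon^{-2/3}\big),
\]
which is never worse than \eqref{eq:old} and is better for $1\ll L\ll d$. Faster rates in various regimes are now known for other samplers \citep{chen2026,jainyin2026,wang2026}. Those results do not cover the sampler studied here.
\end{itemize}

Apart from elementary inequalities, we use two classical facts: the solution of the continuity equation by characteristics, and Hoeffding's inequality in a Hilbert space. Appendix~\ref{app:compare} identifies the ideas taken from earlier work.

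\medskip\noindent\textbf{Organization.}
Section~\ref{sec:prelim} describes the sampler and Section~\ref{sec:main} states the theorem. Section~\ref{sec:analysis} proves it from four lemmas, whose proofs are in Appendices~\ref{app:key} and~\ref{app:aux}. Section~\ref{sec:discussion} lists what remains open.

\section{Preliminary}\label{sec:prelim}

We recall the setting of \citet{jiaoli2024}, with time indexed by the noise level.

\subsection{Score-based diffusion models}

\noindent\textbf{Forward process.}
Let $X_0\sim\pdata$ and $Z\sim\cN(0,I_d)$ be independent. The noisy data and its score at level $\tau\in(0,1)$ are
\[
X_\tau=\sqrt{1-\tau}\,X_0+\sqrt{\tau}\,Z,\qquad s^\star_\tau=\nabla\log p_{X_\tau}.
\]

\noindent\textbf{Reverse process.}
The laws of $X_\tau$ are carried into one another by the probability flow ODE
\begin{equation}\label{eq:ode}
\frac{\dd}{\dd\tau}\,\frac{x_\tau}{\sqrt{1-\tau}}=-\frac{s^\star_\tau(x_\tau)}{2(1-\tau)^{3/2}}.
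\end{equation}
The sampler follows this equation toward small $\tau$, with a measurable estimate $s_\tau$ in place of $s^\star_\tau$.

\subsection{Sampling algorithm}

The sampler is due to \citet{lijiao2025}. It has $K$ rounds of $N=2T/K$ steps, where $T\ge2$ and $N$ is even.

\medskip\noindent\textbf{Randomized schedule.}
Let $c_0,c_1$ be sufficiently large constants and put $h=c_1(\log T)/T$. Define
\begin{equation}\label{eq:grid}
\htau_{-1}=1-T^{-c_0},\qquad
\htau_j=\htau_{j-1}-h\,\htau_{j-1}(1-\htau_{j-1}),\qquad 0\le j\le T+N/2 .
\end{equation}
Draw $\tau_j$ uniformly from the cell $J_j=[\htau_j,\htau_{j-1}]$, independently over $j$. In the notation of \citet{jiaoli2024}, $\tau_j=1-\overline\alpha_{T-j+1}$. A double index $(k,n)$ stands for $j=kN/2+n$, so that $\tau_{k+1,0}=\tau_{k,N/2}$. Round $k$ uses the interval $\cI_k=\bigcup_{n=0}^N J_{k,n}$, and we write $\cI=\bigcup_{k=0}^{K-1}\cI_k$.

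\medskip\noindent\textbf{Sampling procedure.}
For round $k$ and $1\le n\le N$, define nonnegative weights $w_{n,i}$ by the identity
\begin{equation}\label{eq:weights}
\sum_{i=0}^{n-1}w_{n,i}a_i=(\tau_{k,0}-\htau_{k,0})a_0+\sum_{i=1}^{n-1}|J_{k,i}|\,a_i+(\htau_{k,n-1}-\tau_{k,n})a_{n-1}.
\end{equation}
Start from $Y_0\sim\cN(0,I_d)$. For $k=0,\dots,K-1$, set $Y_{k,0}=Y_k$ and compute
\begin{subequations}\label{eq:sampler}
\begin{align}
\frac{Y_{k,n}}{\sqrt{1-\tau_{k,n}}}&=\frac{Y_{k,0}}{\sqrt{1-\tau_{k,0}}}+\sum_{i=0}^{n-1}w_{n,i}\,\frac{s_{\tau_{k,i}}(Y_{k,i})}{2(1-\tau_{k,i})^{3/2}},\qquad 1\le n\le N,\\
Y_{k+1}&=\sqrt{\frac{1-\tau_{k+1,0}}{1-\tau_{k,N}}}\;Y_{k,N}+\sqrt{\frac{\tau_{k+1,0}-\tau_{k,N}}{1-\tau_{k,N}}}\;W_k,
\end{align}
\end{subequations}
where the $W_k$ are fresh standard Gaussian vectors.

\medskip\noindent\textbf{Our goal.}
Given the schedule, let $q_k$ be the law of $X_{\tau_{k,0}}$ and let $p_{Y_K}$ be the law of the output. We bound the total variation distance $\TV(q_K,p_{Y_K})$.

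\section{Main results}\label{sec:main}

\subsection{Assumptions}

The hypotheses are those of \citet{jiaoli2024}.

\begin{assumption}\label{as:moment}
$\E\|X_0\|^2<T^{c_R}$ for a constant $c_R>0$.
\end{assumption}

Of the requirement that $c_0$ and $c_1$ be large, we use only $c_0\ge c_R+3$.

\begin{definition}[Non-uniform Lipschitz property]\label{def:L}
Fix constants $C_L,c_L>0$. A number $L\in(0,\infty]$ is a non-uniform Lipschitz constant if, for each $\tau\in\cI$, a point $x\sim p_{X_\tau}$ satisfies
\[
\tau\|s^\star_\tau(x')-s^\star_\tau(x)\|\le L\|x'-x\|\quad\text{for all $x'$ with }\|x'-x\|\le\frac{C_L\sqrt{d\tau\log T}}{L}
\]
with probability at least $1-c_L(T+d)^{-4}$. For $L=\infty$ nothing is required.
\end{definition}

\begin{assumption}\label{as:score}
Let $\varepsilon_{k,n}^2=\E_{Y_k\sim q_k}\|s_{\tau_{k,n}}(Y_{k,n})-s^\star_{\tau_{k,n}}(Y_{k,n})\|^2$, where the schedule is fixed and round $k$ is started from $q_k$. The score error is
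\[
\esc^2=\frac1T\sum_{k=0}^{K-1}\sum_{n=0}^{N-1}\varepsilon_{k,n}^2<\infty .
\]
\end{assumption}

\subsection{Convergence analysis}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:moment} and~\ref{as:score} hold and let $L$ be as in Definition~\ref{def:L}. Put
\[
\Lambda=\min\{L,\ d\log T\},\qquad K=c_2\Lambda\log T=c_2\min\{d\log^2T,\ L\log T\},
\]
where $c_2>0$ is any constant. With probability at least $1-T^{-100}$ over the schedule, the sampler \eqref{eq:sampler} satisfies
\begin{equation}\label{eq:new}
\TV(q_K,p_{Y_K})\le\frac{C\Lambda\sqrt d\,\log^{5/2}T}{T^{3/2}}+C\esc\log^{1/2}T,
\end{equation}
and in particular
\begin{equation}\label{eq:JL}
\TV(q_K,p_{Y_K})\le\frac{C\min\{d^{3/2},\,dL^{1/2},\,d^{1/2}L^{3/2}\}\log^4T}{T^{3/2}}+C\esc\log^{1/2}T .
\end{equation}
The constant $C$ depends only on $c_0,c_1,c_2,c_R,c_L,C_L$.
\end{theorem}

\begin{remark}
The bound \eqref{eq:JL} is Theorem~1 of \citet{jiaoli2024}, who take the smallest admissible $L$. We have made two of their conventions explicit. First, the Lipschitz property is required at every level that the random schedule can take, which is how their proof uses it. Second, the bound holds with high probability over the schedule; in their paper this qualification appears in Lemma~3. By convexity of $\TV$, both bounds also hold for the laws averaged over the schedule, with $\esc$ replaced by its mean.
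\end{remark}

\noindent\textbf{Iteration complexity.}
The first term of \eqref{eq:new} is at most $\varepsilon$ once $T\gtrsim d^{1/3}\Lambda^{2/3}\varepsilon^{-2/3}\log^{5/3}T$. For $1\le L\le d$ this gains a factor $\min\{L,d/L\}^{1/3}$ over \eqref{eq:old}. At $L=\sqrt d$, for example, $d^{5/6}$ becomes $d^{2/3}$.

\section{Analysis}\label{sec:analysis}

We now prove Theorem~\ref{thm:main}. The symbols $\lesssim$, $\asymp$ and $C$ involve only the constants listed there.

\medskip\noindent\textbf{Rescaled variables.}
Put $\sigma=\sigma(\tau)=\sqrt{\tau/(1-\tau)}$ and $\lambda=\log\sigma$, so that
\[
\dd\lambda=\frac{\dd\tau}{2\tau(1-\tau)},\qquad \sigma'(\tau)=\frac{\sigma}{2\tau(1-\tau)} .
\]
Let $p_\tau$ be the law of $U_\tau=X_\tau/\sqrt{1-\tau}=X_0+\sigma Z$. The conditional law of $Z$ given $U_\tau=u$ is described by
\begin{equation}\label{eq:post}
\E_{\tau,u}\,\varphi(Z)=\frac{\int\varphi(z)\,e^{-\|z\|^2/2}\,\pdata(\dd x)}{\int e^{-\|z\|^2/2}\,\pdata(\dd x)},\qquad z=\frac{u-x}{\sigma}.
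\end{equation}
For polynomial $\varphi$ this is smooth in $(\tau,u)$ and may be differentiated under the integral signs, because a polynomial times a Gaussian is bounded. Write $g_\tau(u)$ and $\Sigma_\tau(u)$ for the mean and covariance of $Z$ under \eqref{eq:post}. Differentiating the Gaussian kernel gives Tweedie's formulas
\begin{equation}\label{eq:tweedie}
g_\tau(u)=-\sqrt\tau\,s^\star_\tau(\sqrt{1-\tau}\,u),\qquad \sigma\nabla g_\tau=I_d-\Sigma_\tau .
\end{equation}
The event in Definition~\ref{def:L} thus reads
\begin{equation}\label{eq:local}
\|g_\tau(u+\sigma a)-g_\tau(u)\|\le L\|a\|\quad\text{whenever }\|a\|\le C_L\sqrt{d\log T}/L .
\end{equation}
Set $\widehat g_\tau(u)=-\sqrt\tau\,s_\tau(\sqrt{1-\tau}\,u)$. In the variables $y_n=Y_{k,n}/\sqrt{1-\tau_{k,n}}$, round $k$ computes
\begin{equation}\label{eq:round}
y_n=y_0-\sum_{i<n}w_{n,i}\,\sigma'(\tau_{k,i})\,\widehat g_{\tau_{k,i}}(y_i),\qquad 1\le n\le N .
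\end{equation}
Write $S_k(y_0)=y_N$. The next round starts from $S_k(y_0)+\rho_kW_k$, where $\rho_k^2=\sigma^2(\tau_{k+1,0})-\sigma^2(\tau_{k,N})$.

\medskip\noindent\textbf{Elementary reductions.}
Since $K\ge1$, we have $L\ge\Lambda\ge1/(c_2\log T)$. Both bounds are therefore trivial for bounded $T$, and we assume that $T$ exceeds a large constant. If $N=2$, then $\Lambda=T/(c_2\log T)$ and $d\ge\Lambda/\log T$, which makes \eqref{eq:new} trivial. So in proving \eqref{eq:new} we also assume $N\ge4$. The choice of $K$ says that
\begin{equation}\label{eq:Nh}
\Lambda Nh=2c_1/c_2 .
\end{equation}
Let $\sigma_k=\sigma(\htau_{k,0})$ and $\ell_k=\max_{0\le n\le N}|J_{k,n}|$. The following routine facts are checked in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:basic}
We have $\Lambda\ge1/2$ and $\int_\cI\dd\lambda\lesssim\log T$. For $\tau\in\cI_k$, we have $\sigma(\tau)\asymp\sigma_k$ and $\ell_k\asymp h\tau(1-\tau)$. If $N\ge4$, then $\rho_k^2\gtrsim Nh\sigma_k^2$.
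\end{lemma}

\subsection{Step 1: introduce the exact trajectory and the typical points}

We use the following special case of \citet[Proposition~8.1.8]{ags2008}.

\begin{fact}\label{fact:flow}
Let $(p_\tau)$ be a weakly continuous family of probability measures on $\R^d$, indexed by a compact interval, that solves $\partial_\tau p_\tau+\nabla\cdot(v_\tau p_\tau)=0$ weakly. Suppose that $v$ is smooth and $\iint\|v_\tau\|\,\dd p_\tau\,\dd\tau<\infty$. Then the solution of $\dd u_\tau/\dd\tau=v_\tau(u_\tau)$, started from the initial law, almost surely exists on the whole interval, and $u_\tau\sim p_\tau$ for all $\tau$.
\end{fact}

For a test function $\varphi$, we have $\frac{\dd}{\dd\tau}\E\varphi(U_\tau)=\sigma'\,\E[\nabla\varphi(U_\tau)\cdot Z]=\sigma'\,\E[\nabla\varphi(U_\tau)\cdot g_\tau(U_\tau)]$. Also $\E\|g_\tau(U_\tau)\|^2\le d$ by Jensen's inequality. Fact~\ref{fact:flow} therefore gives a random curve $(u_\tau)_{\tau\in\cI}$, independent of the schedule, with
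\begin{equation}\label{eq:flow}
\frac{\dd u_\tau}{\dd\tau}=f(\tau):=\sigma'(\tau)\gamma_\tau,\qquad \gamma_\tau:=g_\tau(u_\tau),\qquad u_\tau\sim p_\tau .
\end{equation}
This is \eqref{eq:ode} in the new variables. By uniqueness for ODEs, any one point of the curve determines the rest. Let $\cH$ be the separable Hilbert space of square-integrable $\R^d$-valued functions of the curve, with $\|V\|_\cH^2=\E\|V\|^2$. This norm does not average over the schedule.

The first key lemma is proved in Appendix~\ref{app:lip}. It places no restriction on $u'$.

\begin{lemma}\label{lem:lip}
For each $\tau\in\cI$ there is a closed set $\cG_\tau$ with $p_\tau(\cG_\tau^{\rm c})\lesssim(T+d)^{-4}$ such that
\[
\sigma\|g_\tau(u')-g_\tau(u)\|\lesssim\Lambda\|u'-u\|\qquad\text{for all }u\in\cG_\tau\text{ and all }u'\in\R^d .
\]
In particular, $\|\Sigma_\tau(u)\|_\op\lesssim\Lambda$ for $u\in\cG_\tau$.
\end{lemma}

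\subsection{Step 2: decompose the error}

Fix the schedule. Let $\Phi_k$ be the flow map $u_{\tau_{k,0}}\mapsto u_{\tau_{k,N}}$, which is defined almost everywhere. Let $\cE_k$ be the set of starting points $u_{\tau_{k,0}}$ whose exact trajectory has $u_{\tau_{k,i}}\in\cG_{\tau_{k,i}}$ for all $0\le i<N$. Consider three Markov laws for a path $(V_0,\dots,V_K)$.
\begin{itemize}
\item $P$ starts from $p_{\tau_{0,0}}$ and has transitions $\cN(\Phi_k(V_k),\rho_k^2I_d)$. By \eqref{eq:flow} and the definition of $\rho_k$, it has marginals $V_k\sim p_{\tau_{k,0}}$.
\item $Q$ is the law of the rescaled sampler. Its transitions are $\cN(S_k(V_k),\rho_k^2I_d)$.
\item $\widetilde Q$ starts as $Q$ does. It uses the transition of $Q$ if $V_k\in\cE_k$, and that of $P$ otherwise.
\end{itemize}
The densities of $Q$ and $\widetilde Q$ agree on $\cE=\{V_k\in\cE_k\text{ for all }k<K\}$. Hence, for every event $A$,
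\[
P(A)-Q(A)\le P(\cE^{\rm c})+P(A\cap\cE)-\widetilde Q(A\cap\cE)\le P(\cE^{\rm c})+\TV(P,\widetilde Q).
\]
Lemma~\ref{lem:lip} and a union bound over $KN=2T$ points give $P(\cE^{\rm c})\lesssim T^{-3}$. Now apply Pinsker's inequality and the chain rule to $\KL(P\,\|\,\widetilde Q)$. The transitions being compared are Gaussians with equal covariance, so
\begin{equation}\label{eq:decomp}
\TV(q_K,p_{Y_K})\lesssim T^{-3}+\Big(\KL\big(q_0\,\|\,\cN(0,I_d)\big)+\sum_{k=0}^{K-1}\frac{D_k^2}{\rho_k^2}\Big)^{1/2},
\end{equation}
where $D_k^2=\int_{\cE_k}\|S_k-\Phi_k\|^2\,\dd p_{\tau_{k,0}}$.

\subsection{Step 3: control the error of one round}

A dot denotes the derivative in $\lambda$ along the curve \eqref{eq:flow}. Define the deterministic quantities
\[
A_k=\int_{\cI_k}\big(\|\dot\gamma_\tau\|_\cH^2+\|\gamma_\tau\|_\cH^2\big)\,\dd\lambda .
\]
The second key lemma, proved in Appendix~\ref{app:energy}, bounds their sum.

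\begin{lemma}\label{lem:energy}
$\sum_{k=0}^{K-1}A_k\lesssim\Lambda d\log T$.
\end{lemma}

These quantities control the error of the quadrature rule \eqref{eq:weights} on the exact trajectory,
\[
R_{k,n}=\int_{\tau_{k,n}}^{\tau_{k,0}}f(\tau)\,\dd\tau-\sum_{i<n}w_{n,i}f(\tau_{k,i})\in\cH .
\]
The next lemma is proved in Appendix~\ref{app:quad}. It is the only place where the randomness of the schedule is used.

\begin{lemma}\label{lem:quad}
With probability at least $1-T^{-100}$ over the schedule, $\|R_{k,n}\|_\cH^2\lesssim h^3\sigma_k^2A_k\log T$ for all $0\le k<K$ and $1\le n\le N$.
\end{lemma}

Fix such a schedule and run \eqref{eq:round} from $y_0=u_{\tau_{k,0}}$. Subtracting the integral form of \eqref{eq:flow} gives
\[
y_n-u_{\tau_{k,n}}=R_{k,n}-\sum_{i<n}w_{n,i}\,\sigma'(\tau_{k,i})\Big[(\widehat g_{\tau_{k,i}}-g_{\tau_{k,i}})(y_i)+\big(g_{\tau_{k,i}}(y_i)-g_{\tau_{k,i}}(u_{\tau_{k,i}})\big)\Big].
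\]
Since $w_{n,i}\le2\ell_k$, Lemma~\ref{lem:basic} shows that $w_{n,i}\sigma'(\tau_{k,i})\lesssim h\sigma_k$. The first term in the bracket has $\cH$-norm $\sqrt{\tau_{k,i}}\,\varepsilon_{k,i}\le\varepsilon_{k,i}$. If $y_0\in\cE_k$, Lemma~\ref{lem:lip} bounds the second term by $C\Lambda\|y_i-u_{\tau_{k,i}}\|/\sigma_k$, wherever $y_i$ lies. Thus $\Delta_n=\|\mathbf 1\{y_0\in\cE_k\}(y_n-u_{\tau_{k,n}})\|_\cH$ satisfies $\Delta_0=0$ and
\[
\Delta_n\le\eta+Ch\Lambda\sum_{i<n}\Delta_i,\qquad\text{where}\quad
\eta=\max_{1\le m\le N}\|R_{k,m}\|_\cH+Ch\sigma_k\sum_{i<N}\varepsilon_{k,i}.
\]
By induction $\Delta_n\le(1+Ch\Lambda)^n\eta$, so \eqref{eq:Nh} gives $D_k=\Delta_N\lesssim\eta$. Lemmas~\ref{lem:basic} and~\ref{lem:quad}, the Cauchy--Schwarz inequality and \eqref{eq:Nh} then yield
\begin{equation}\label{eq:oneround}
\frac{D_k^2}{\rho_k^2}\lesssim\frac{h^3A_k\log T+h^2N\sum_{i<N}\varepsilon_{k,i}^2}{Nh}
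\lesssim\Lambda h^3A_k\log T+h\sum_{i<N}\varepsilon_{k,i}^2 .
\end{equation}

\subsection{Step 4: combine the estimates}

Let $\tau=\tau_{0,0}$, so that $1-\tau\le2T^{-c_0}$. Conditioning on $X_0$ and using the convexity of $\KL$,
\[
\KL\big(q_0\,\|\,\cN(0,I_d)\big)\le\frac{1-\tau}{2}\,\E\|X_0\|^2+\frac d2(\tau-1-\log\tau)\lesssim T^{c_R-c_0}+dT^{-2c_0}\lesssim\frac{d}{T^3}.
\]
Summing \eqref{eq:oneround} over $k$ and using Lemma~\ref{lem:energy},
\[
\sum_{k=0}^{K-1}\frac{D_k^2}{\rho_k^2}\lesssim\Lambda^2d\,h^3\log^2T+hT\esc^2\asymp\frac{\Lambda^2d\log^5T}{T^3}+\esc^2\log T .
\]
Inserting both bounds into \eqref{eq:decomp} proves \eqref{eq:new}. Finally, $L\ge\Lambda\ge1/2$ gives
\[
\Lambda\le\min\big\{d\log T,\ \sqrt{Ld\log T},\ \sqrt2\,L^{3/2}\big\},
\]
so \eqref{eq:new} implies \eqref{eq:JL}. \qed

\section{Discussion}\label{sec:discussion}

The theorem of \citet{jiaoli2024} follows from a standard stability argument for ODE solvers together with two properties of the Gaussian posterior, Lemmas~\ref{lem:lip} and~\ref{lem:energy}. Neither lemma involves the numerical iterates, so both may be of use for other solvers. We have not treated the parallel version of the sampler, and we do not know whether the factor $\Lambda\sqrt d$ in \eqref{eq:new} is optimal. As in the original theorem, Assumption~\ref{as:score} measures the score error at the iterates of a round. It would be useful to have a guarantee in terms of the error under the forward marginals alone.

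\appendix

\section{Comparison with previous works}\label{app:compare}

\begin{itemize}
\item[a.] \emph{The framework.} The sampler, the reference chain $P$, and the use of injected noise to turn an $L^2$ error into a KL divergence come from \citet{lijiao2025} and \citet{jiaoli2024}, as does the Gr\"onwall recursion within a round. Switching to the exact dynamics on a bad set is a device of \citet{lee2022}. Here it replaces the two absorbed chains of \citet{jiaoli2024}. Lemma~\ref{lem:quad} is the usual randomized midpoint estimate \citep{shen2019}. Applying it in $\cH$ gives the high-probability statement without a computation of higher moments.

\item[b.] \emph{Stability.} Lemma~12 of \citet{jiaoli2024} has the same constant $\Lambda$ as our Lemma~\ref{lem:lip}, and we keep its split into near and far points. It requires both points to be typical, however. Their proof must therefore compare densities at nearby points and bound the probability that an iterate leaves the typical set. We use a posterior exponential moment at one point instead. Such moments also underlie the local analyticity bounds of \citet{gaojiao2026}; here they control shifts of every size.

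\item[c.] \emph{Acceleration.} \citet[Lemmas~9 and~10]{jiaoli2024} bound the space and time derivatives separately, and then sum over rounds with a covariance identity from stochastic localization. The Cauchy--Schwarz step in \eqref{eq:cs} below and the use of $\Var\|Z\|^2=2d$ are taken from their treatment of the time derivative. Our change is to apply them to the total derivative, which \eqref{eq:var} makes possible. Up to logarithms, this turns their factor $\min\{d,L^2\}$ into $\min\{d,L\}$. Derivatives along the flow are also studied by \citet{jainzhang2025}, and are written as posterior moments by \citet{gatmiry2026} and \citet{brosse2026}. \citet{gaojiao2026} determine the worst-case acceleration at a fixed noise level. We have not seen \eqref{eq:var} elsewhere.
\end{itemize}

\section{Proof of key lemmas}\label{app:key}

\subsection{Proof of Lemma~\ref{lem:lip}}\label{app:lip}

Let $B=\log\big(2^{d/2}(T+d)^4\big)\lesssim d\log T$. Define $\cG_\tau$ as the set of $u$ that satisfy both \eqref{eq:local} and
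\[
\E_{\tau,u}\,e^{\|Z\|^2/4}\le e^B .
\]
The left side is continuous in $u$, so $\cG_\tau$ is closed. Its mean over $u\sim p_\tau$ is $\E e^{\|Z\|^2/4}=2^{d/2}$. Markov's inequality and Definition~\ref{def:L} give $p_\tau(\cG_\tau^{\rm c})\le(1+c_L)(T+d)^{-4}$.

Fix $u\in\cG_\tau$ and write $u'=u+\sigma a$. Moving from $u$ to $u'$ replaces $z$ by $z+a$ in \eqref{eq:post}, and so tilts the posterior:
\[
g_\tau(u')=a+\E^aZ,\qquad\Sigma_\tau(u')=\Cov^a(Z),\qquad\text{where}\quad
\E^a[\,\cdot\,]=\frac{\E_{\tau,u}[\,\cdot\;e^{-a\cdot Z}]}{\E_{\tau,u}\,e^{-a\cdot Z}} .
\]
We have $-\|a\|^2-\|Z\|^2/4\le-a\cdot Z\le2\|a\|^2+\|Z\|^2/8$. By Jensen's inequality $\E_{\tau,u}\|Z\|^2/4\le B$, and then $\E_{\tau,u}\,e^{-a\cdot Z}\ge e^{-\|a\|^2-B}$. Consequently,
\begin{equation}\label{eq:tilt}
\E^a\|Z\|^2\le8\log\E^ae^{\|Z\|^2/8}\le8\log\frac{e^{2\|a\|^2+B}}{e^{-\|a\|^2-B}}=24\|a\|^2+16B\qquad\text{for all }a\in\R^d .
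\end{equation}
We must show that $\|g_\tau(u')-g_\tau(u)\|\lesssim\Lambda\|a\|$. Let $r=C_L\sqrt{d\log T}/\Lambda$.
\begin{itemize}
\item If $\|a\|>r$, then \eqref{eq:tilt} gives $\|a+\E^aZ-\E^0Z\|\lesssim\|a\|+\sqrt{d\log T}\lesssim\Lambda\|a\|$.
\item If $\|a\|\le r$ and $\Lambda=L$, the claim is \eqref{eq:local}.
\item If $\|a\|\le r$ and $\Lambda=d\log T$, then $r\lesssim1$. By \eqref{eq:tilt}, $\|I_d-\Sigma_\tau\|_\op\lesssim\Lambda$ on the segment from $u$ to $u'$, and we integrate \eqref{eq:tweedie} along it.
\end{itemize}
Letting $a\to0$ gives $\|I_d-\Sigma_\tau(u)\|_\op\lesssim\Lambda$, which implies the last assertion. \qed

\subsection{Proof of Lemma~\ref{lem:energy}}\label{app:energy}

Write $\gamma=\gamma_\tau$. In this proof $\Cov$ and $\Var$ refer to the posterior \eqref{eq:post} at $(\tau,u_\tau)$, and $\E$ averages over the curve.

\medskip\noindent\emph{1. The derivative is a covariance.}
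By \eqref{eq:flow}, $\dot u_\tau=\sigma\gamma$. For a fixed data point $x$, the vector $z=(u_\tau-x)/\sigma$ therefore satisfies $\dot z=\gamma-z$, and its weight $e^{-\|z\|^2/2}$ has logarithmic derivative $z\cdot(z-\gamma)$. The posterior mean of $\dot z$ is zero, so the quotient rule in \eqref{eq:post} gives
\begin{equation}\label{eq:cov}
\dot\gamma=\Cov(Z,F),\qquad F=Z\cdot(Z-\gamma).
\end{equation}

\noindent\emph{2. A variance identity.}
Since $\|Z\|^2=F+\gamma\cdot Z$, and $\Cov(\gamma\cdot Z,F)=\gamma\cdot\dot\gamma$ by \eqref{eq:cov},
\begin{equation}\label{eq:var}
\Var(\|Z\|^2)=\Var(F)+\frac{\dd}{\dd\lambda}\|\gamma\|^2+\Var(\gamma\cdot Z).
\end{equation}
Drop the last term, integrate along the curve, and take expectations. Because $u_\tau\sim p_\tau$, the law of total variance bounds $\E\,\Var(\|Z\|^2)$ by the variance $2d$ of a $\chi^2_d$ variable. The boundary term is at most $d$, since $\E\|\gamma_\tau\|^2\le d$ for all $\tau$. By Lemma~\ref{lem:basic},
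\begin{equation}\label{eq:intvar}
\int_\cI\E\,\Var(F)\,\dd\lambda\le2d\int_\cI\dd\lambda+d\lesssim d\log T .
\end{equation}

\noindent\emph{3. Conclusion.}
If $u_\tau\in\cG_\tau$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:lip} give
\begin{equation}\label{eq:cs}
\|\dot\gamma\|^2=\sup_{\|e\|=1}\Cov(e\cdot Z,F)^2\le\|\Sigma_\tau(u_\tau)\|_\op\Var(F)\lesssim\Lambda\,\Var(F).
\end{equation}
At any point, \eqref{eq:cov} and H\"older's inequality give $\|\dot\gamma\|\le\E_{\tau,u_\tau}\big[\|Z\|\,\|Z-\gamma\|^2\big]\le4\,\E_{\tau,u_\tau}\|Z\|^3$. By Jensen's inequality, $\E\|\dot\gamma\|^4$ is at most $256$ times the twelfth moment of a standard Gaussian vector, so $\E\|\dot\gamma\|^4\lesssim d^6$. Hence
\[
\E\big[\|\dot\gamma\|^2\,\mathbf 1\{u_\tau\notin\cG_\tau\}\big]\lesssim d^3\,p_\tau(\cG_\tau^{\rm c})^{1/2}\lesssim d .
\]
Altogether, $\|\dot\gamma\|_\cH^2+\|\gamma\|_\cH^2\lesssim\Lambda\,\E\,\Var(F)+d$. By \eqref{eq:intvar}, the integral of this over $\cI$ is $O(\Lambda d\log T)$. Each cell lies in at most three of the intervals $\cI_k$, and the lemma follows. \qed

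\subsection{Proof of Lemma~\ref{lem:quad}}\label{app:quad}

We use Hoeffding's inequality in the following form \citep[Theorem~3.5]{pinelis1994}.

\begin{fact}\label{fact:hoeffding}
Let $\xi_1,\dots,\xi_m$ be independent mean-zero random elements of a separable Hilbert space. Suppose that $\|\xi_i\|\le b_i$ for constants with $\sum_ib_i^2\le b^2$. Then $\PP(\|\sum_i\xi_i\|>tb)\le2e^{-t^2/2}$ for all $t>0$.
\end{fact}

Fix $k$. Differentiating $f=\sigma'\gamma$ in $\tau$ gives
\[
f'(\tau)=\frac{\sigma}{4\tau^2(1-\tau)^2}\big(\dot\gamma_\tau+(4\tau-1)\gamma_\tau\big).
\]
Put $b_i=\ell_k\int_{J_{k,i}}\|f'\|_\cH\,\dd\tau$. By Minkowski's inequality, any two values of $f$ on $J_{k,i}$ are within $b_i/\ell_k$ of each other in $\cH$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:basic},
\[
b^2:=\sum_{i=0}^Nb_i^2\le\ell_k^3\int_{\cI_k}\|f'\|_\cH^2\,\dd\tau\lesssim h^3\sigma_k^2A_k .
\]
The definition \eqref{eq:weights} of the weights gives
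\[
R_{k,n}=\int_{\htau_{k,0}}^{\tau_{k,0}}\big(f-f(\tau_{k,0})\big)\dd\tau
+\sum_{i=1}^{n-1}\underbrace{\int_{J_{k,i}}\big(f-f(\tau_{k,i})\big)\dd\tau}_{\xi_i}
+\int_{\tau_{k,n}}^{\htau_{k,n-1}}\big(f-f(\tau_{k,n-1})\big)\dd\tau .
\]
The two outer terms have total $\cH$-norm at most $b_0+b_{n-1}+b_n\le3b$. The map $f:\cI\to\cH$ does not depend on the schedule, and the $\tau_{k,i}$ are independent and uniform in their cells. So the $\xi_i$ are independent mean-zero elements of $\cH$ with $\|\xi_i\|_\cH\le b_i$. Apply Fact~\ref{fact:hoeffding} with $t^2=206\log T$ to each of the $2T$ pairs $(k,n)$. Outside an event of probability at most $4T^{-102}\le T^{-100}$, all of them satisfy $\|R_{k,n}\|_\cH\le(3+t)b$. \qed

\section{Proof of the auxiliary lemma}\label{app:aux}

We prove Lemma~\ref{lem:basic}. As $T$ is large, we may assume $h\le1/2$ and $c_LT^{-4}<1/2$.

\medskip\noindent\textbf{The lower bound on $\Lambda$.}
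It suffices to show that a finite $L$ is at least $1/2$. At $\tau=\htau_{-1}$ we have $\sigma^2=T^{c_0}-1$ and $\Sigma_\tau(U_\tau)=\sigma^{-2}\Cov(X_0\mid U_\tau)$. Hence $\E\,\mathsf{Tr}\,\Sigma_\tau(U_\tau)\le T^{c_R}/\sigma^2\le1/4$, and $\|\Sigma_\tau(U_\tau)\|_\op\le1/2$ with probability at least $1/2$. Some point $u$ therefore satisfies both this bound and \eqref{eq:local}. At that point, \eqref{eq:tweedie} gives $L\ge\|I_d-\Sigma_\tau(u)\|_\op\ge1/2$.

\medskip\noindent\textbf{The schedule.}
By \eqref{eq:grid},
\[
\frac{\htau_j}{\htau_{j-1}}=1-h+h\htau_{j-1},\qquad
\frac{1-\htau_j}{1-\htau_{j-1}}=1+h\htau_{j-1},\qquad\text{and so}\qquad
1+h\le\frac{\sigma^2(\htau_{j-1})}{\sigma^2(\htau_j)}\le1+2h .
\]
There are at most $2T+1$ cells, each of $\lambda$-length at most $h$, so $\int_\cI\dd\lambda\lesssim\log T$. By \eqref{eq:Nh} and $\Lambda\ge1/2$, we have $Nh\lesssim1$. Thus $\tau$ and $1-\tau$ vary by bounded factors on $\cI_k$, which gives the claims on $\sigma(\tau)$ and $\ell_k$. Finally, $N/2-1$ whole cells separate $\tau_{k,N}$ from $\tau_{k+1,0}=\tau_{k,N/2}$. For $N\ge4$ it follows that
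\[
\rho_k^2\ge\big((1+h)^{N/2-1}-1\big)\sigma^2(\tau_{k,N})\ge\tfrac14Nh\,\sigma^2(\tau_{k,N})\gtrsim Nh\sigma_k^2 ,
\]
as required. \qed

\begin{thebibliography}{99}

\bibitem[Ambrosio et al.(2008)]{ags2008}
L.~Ambrosio, N.~Gigli and G.~Savar\'e (2008).
\emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd edition. Birkh\"auser.

\bibitem[Benton et al.(2024)]{benton2024}
J.~Benton, V.~De~Bortoli, A.~Doucet and G.~Deligiannidis (2024).
Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. \emph{ICLR}.

\bibitem[Brosse and Dalalyan(2026)]{brosse2026}
N.~Brosse and A.~S.~Dalalyan (2026).
Universal local error and realized amplification for the first-order EDM predictor. arXiv:2610.10190.

\bibitem[Chen et al.(2026)]{chen2026}
F.~Chen, S.~Chewi, C.~Daskalakis and A.~Rakhlin (2026).
High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.

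\bibitem[Chen et al.(2023)]{chen2023}
S.~Chen, S.~Chewi, H.~Lee, Y.~Li, J.~Lu and A.~Salim (2023).
The probability flow ODE is provably fast. arXiv:2305.11798.

\bibitem[Gao and Jiao(2026)]{gaojiao2026}
Yuan Gao and Yuling Jiao (2026).
Distribution-free regularity bounds for diffusion models. arXiv:2612.37978.

\bibitem[Gatmiry et al.(2026)]{gatmiry2026}
K.~Gatmiry, S.~Chen and A.~Salim (2026).
High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708.

\bibitem[Gupta et al.(2025)]{gupta2025}
S.~Gupta, L.~Cai and S.~Chen (2025).
Faster diffusion sampling with randomized midpoints: sequential and parallel. \emph{ICLR}.

\bibitem[Ho et al.(2020)]{ho2020}
J.~Ho, A.~Jain and P.~Abbeel (2020).
Denoising diffusion probabilistic models. \emph{NeurIPS}.

\bibitem[Jain and Yin(2026)]{jainyin2026}
N.~Jain and Z.~Yin (2026).
Second order diffusion sampling with linear dimension dependence under minimal assumptions. arXiv:2612.41754.

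\bibitem[Jain and Zhang(2025)]{jainzhang2025}
N.~Jain and T.~Zhang (2025).
A sharp KL-convergence analysis for diffusion models under minimal assumptions. arXiv:2508.16306.

\bibitem[Jiao and Li(2024)]{jiaoli2024}
Yuchen Jiao and Gen Li (2024).
Instance-dependent convergence theory for diffusion models. arXiv:2410.13738.

\bibitem[Lee et al.(2022)]{lee2022}
H.~Lee, J.~Lu and Y.~Tan (2022).
Convergence for score-based generative modeling with polynomial complexity. \emph{NeurIPS}.

\bibitem[Li and Jiao(2025)]{lijiao2025}
Gen Li and Yuchen Jiao (2025).
Improved convergence rate for diffusion probabilistic models. \emph{ICLR}.

\bibitem[Li and Yan(2024)]{liyan2024}
G.~Li and Y.~Yan (2024).
$O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. arXiv:2409.18959.

\bibitem[Pinelis(1994)]{pinelis1994}
I.~Pinelis (1994).
Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability} 22(4), 1679--1706.

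\bibitem[Shen and Lee(2019)]{shen2019}
R.~Shen and Y.~T.~Lee (2019).
The randomized midpoint method for log-concave sampling. \emph{NeurIPS}.

\bibitem[Song et al.(2021)]{song2021}
Y.~Song, J.~Sohl-Dickstein, D.~P.~Kingma, A.~Kumar, S.~Ermon and B.~Poole (2021).
Score-based generative modeling through stochastic differential equations. \emph{ICLR}.

\bibitem[Wang and Zhang(2026)]{wang2026}
S.~Wang and X.~Zhang (2026).
Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.

\end{thebibliography}

\end{document}
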